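# Sharp Hölder Well-Posedness for Almost All Linear Perturbations of Monotone Generalized Set Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

We consider generalized set equilibrium problems on a convex body in $\mathbb R^n$, with values in $\mathbb R^m$ ordered by a polyhedral cone. The data satisfy convexity, monotonicity, semicontinuity, and Lipschitz conditions. No smoothness or strong monotonicity is assumed. Put $k=\min\{m,n\}$. We prove that, after almost every linear perturbation, the distance to the solution set is bounded by a multiple of any power less than $1/(k+1)$ of the gap. At such a perturbation the solution mapping is also upper Hölder continuous of any order less than $1/k$. This gives universal rates for $B$-well-posedness and $M$-well-posedness. For $k\ge2$, both estimates can fail at the endpoint exponents on a set of perturbations of positive measure, even in convex vector optimization.

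## 1. Introduction and Preliminaries

Fix a compact convex set $K\subset\mathbb R^n$ with nonempty interior, a pointed polyhedral convex cone $C\subset\mathbb R^m$, a point $e\in\operatorname{int}C$, and a Hausdorff topological vector space $Z$. Let $T:K\rightrightarrows Z$ be upper semicontinuous with nonempty compact convex values. Let $f:Z\times K\times K\rightrightarrows\mathbb R^m$ have nonempty compact values, with $f(s,x,x)=\{0\}$. For $A\in\mathbb R^{m\times n}$, put $f_A(s,x,y)=f(s,x,y)+A(y-x)$. The perturbed generalized set equilibrium problem (GSEP) asks for $\bar x\in K$ and $\bar s\in T(\bar x)$ with
$$f_A(\bar s,\bar x,y)\cap(-\operatorname{int}C)=\emptyset\qquad\forall y\in K.\tag{1}$$
Its solution set is $\Omega_A$, and its gap function is
$$g_A(x)=\inf\{t\ge0: f_A(s,x,K)\cap(-te-\operatorname{int}C)=\emptyset\text{ for some }s\in T(x)\}.$$

Well-posedness requires approximate solutions to approach the solution set. The global notions of Bednarczuk [1] and of Miglierina and Molho [2] were carried to vector equilibria by Bianchi, Kassay, and Pini [3], and to (GSEP) by Lin [4]. Their criteria give no rate of approach. Quantitative stability is known under additional hypotheses, such as strong pseudomonotonicity [5], smoothness and good conditioning [6], or nondegeneracy [7]. Qualitative generic results appear in [8, 9].

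For one criterion, the differentiability theorems of Alexandrov and Mignot [10] supply rates after almost every linear perturbation. They cannot be applied weight by weight to a vector problem, because their exceptional sets depend on the weight. We have found no rate in the literature that covers the whole solution set for general convex or monotone data with several criteria.

We determine the best such rate in the scale of powers. Assume (A1)–(A3) below and put $k=\min\{m,n\}$. Theorem 11 shows that, for almost every $A$ and all positive $\alpha_1<1/(k+1)$ and $\alpha_2<1/k$, there is $M$ with
$$\operatorname{dist}(x,\Omega_A)\le M\big(g_{A'}(x)^{\alpha_1}+|A'-A|^{\alpha_2}\big)\qquad\forall x\in K,\ A'\in\mathbb R^{m\times n}.\tag{2}$$
Theorem 15 shows that neither endpoint can be included when $k\ge2$.

The closest precedent for our method is the theorem of Ewald, Larman, and Rogers [11] on the directions of segments in a convex surface, which is proved by covering the surface with caps. An equilibrium problem has no such surface. We build a substitute for caps from the enlargements of monotone operators [12]. On each of our cells the problem is close to a skew-symmetric affine one, which we treat by semialgebraic geometry in the spirit of [13].

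Let $\Lambda=\{\lambda:\langle\lambda,v\rangle\ge0\ \forall v\in C,\ \langle\lambda,e\rangle=1\}$, which is a polytope. Put $h_\lambda(s,x,y)=\min\{\langle\lambda,v\rangle:v\in f(s,x,y)\}$. We write $B$ for the closed unit ball and $B(x,r)=x+rB$. Our assumptions are the following.

**(A1)** For $x\in K$ and $s\in T(x)$, the set $\{(y,v):y\in K,\ v\in f(s,x,y)+C\}$ is closed and convex. Moreover, $f(s,x,y)\subset L|y-x|B$ for a fixed $L$.

**(A2)** For $\lambda\in\Lambda$ and $y\in K$, the function $h_\lambda(\cdot,\cdot,y)$ is upper semicontinuous on $\{(s,x):s\in T(x)\}$ and concave in $s$.

**(A3)** There is $\tau\in(0,1]$ such that, for all $\lambda\in\Lambda$, $x,y\in K$, $s\in T(x)$, and $s'\in T(y)$,
$$h_\lambda(s,x,x+\tau(y-x))+h_\lambda(s',y,y+\tau(x-y))\le0.$$

*Example 1.* The assumptions hold with $\tau=1$ for $f=F(y)-F(x)$, where $F:K\to\mathbb R^m$ is Lipschitz and $C$-convex. They also hold for $f=s(y-x)$, where $Z=\mathbb R^{m\times n}$ and $T$ is $C$-monotone. They hold with $\tau=1/2$ for a single-valued Lipschitz $f(x,y)$ that is $C$-convex in $y$ and $C$-concave in $x$. Concavity in $x$ is the hypothesis used in [4].

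Following [4], let $\Phi_A(s,x)$ be the set of $\eta\in f_A(s,x,K)$ with $f_A(s,x,K)\cap(\eta-\operatorname{int}C)=\emptyset$. For $\epsilon\in C$, let
$$\Omega_A(\epsilon)=\{x\in K:\Phi_A(s,x)\cap(C-\epsilon)\ne\emptyset\text{ for some }s\in T(x)\}.$$
A solvable problem is *$B$-well-posed* if $\sup_{x\in\Omega_A(\epsilon)}\operatorname{dist}(x,\Omega_A)\to0$ as $\epsilon\to0$. It is *$M$-well-posed* if $s_j\in T(x_j)$ and $\operatorname{dist}(0,\Phi_A(s_j,x_j))\to0$ imply $\operatorname{dist}(x_j,\Omega_A)\to0$.

**Lemma 2.** *There is $c_e>0$ such that $g_A\le c_e|\epsilon|$ on $\Omega_A(\epsilon)$, and $g_A(x)\le c_e\operatorname{dist}(0,\Phi_A(s,x))$ for $s\in T(x)$.*

*Proof.* Choose $c_e$ with $c_e|v|e+v\in C$ for all $v$. If $\eta\in\Phi_A(s,x)$ and $te+\eta\in C$, then $-te-\operatorname{int}C\subset\eta-\operatorname{int}C$, so $g_A(x)\le t$. Take $t=c_e|\epsilon|$ or $t=c_e|\eta|$. □

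We use the theorems of John, Carathéodory, and Kakutani, Sion's minimax theorem, and three facts from [13, 14]:

- A semialgebraic mapping with nonempty values has a semialgebraic selection.
- A semialgebraic function on a subset of $\mathbb R^l$ is $C^1$ on an open set of full measure in its domain, and its image has dimension at most $l$.
- In a semialgebraic family of subsets of a fixed ball, the members of dimension at most $l$ have uniformly bounded $l$-dimensional Hausdorff measure.

**Lemma 3.** *Let $J$ be a skew-symmetric $n\times n$ matrix, let $R\ge R'>0$ be symmetric, and let $t\ge1$. Then*
$$\det R'\le\det(R'+J)\le\det(R+J),\qquad \det(tR+J)\le t^n\det(R+J),$$
$$\det R'\,\det(R+JR'^{-1}J^\top)\le\det(R'+J)\det(R+J).\tag{3}$$

*Proof.* The eigenvalues of $J$ are imaginary, so $\det(I+rJ)$ is nondecreasing in $r\ge0$. After a congruence, this gives the first inequality and the one involving $t$.

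For the others we may assume $R'=I$ and $R=I+Y^2$ with $Y$ symmetric. The symmetric part of $(I+J)^{-1}$ is $(I+JJ^\top)^{-1}$. Hence
$$\frac{\det(R+J)}{\det(I+J)}=\det\big(I+Y(I+J)^{-1}Y\big)\ge\det\big(I+Y(I+JJ^\top)^{-1}Y\big)=\frac{\det(R+JJ^\top)}{\det(I+J)^2}\ge1.\qquad\square$$

## 2. Critical Perturbations

Translate $K$ so that $0\in\operatorname{int}K$. Let $Q_0,\dots,Q_d:K\to\mathbb R^n$ be bounded monotone maps, not necessarily continuous. Let $a=(a_0,\dots,a_d)$ range over a fixed ball $\mathcal A\subset(\mathbb R^n)^{d+1}$. Put
$$P_i=Q_i+a_i,\qquad P_\lambda=\sum_i\lambda_iP_i.$$
In this section $0<\varepsilon\le\delta^2\le1/4$ and $K_\varepsilon=(1-\varepsilon)K$. Constants, including those implied by $\lesssim$ and $O(\cdot)$, may depend on the dimensions, $K$, $\mathcal A$, the bounds for the $Q_i$, and the number $M$ below. They never depend on $\delta$, $\varepsilon$, or the weights.

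Fix $\varphi_0,\dots,\varphi_d\in(0,1]$ and put $V_i=\varphi_iQ_i$. For $\theta\in\Theta=\{1\}\times[1,2]^d$, write $V_\theta=\sum\theta_iV_i$. Define
$$D(x,y)=\sum_i\langle V_i(x)-V_i(y),x-y\rangle\ge0$$
and, for $z\in K_\varepsilon$,
$$U(z)=\{u:\langle u,y-z\rangle\le\varepsilon(1+|y-z|/\delta)+D(z,y)\ \ \forall y\in K\}.$$
This closed convex set contains $(\varepsilon/\delta)B$. Its elements satisfy $|u|\lesssim1$, because $K$ contains a ball of radius $\gtrsim\varepsilon$ about $z$. John's theorem gives a point $u_z$ and a positive definite matrix $E_z$ with
$$u_z+\varepsilon E_z^{-1}B\subset U(z)\subset u_z+n\varepsilon E_z^{-1}B.$$
Put $\|h\|_z=|E_z^{-1}h|$ and $\|u\|_z^*=|E_zu|/\varepsilon$. Then $|\langle u,h\rangle|\le\varepsilon\|u\|_z^*\|h\|_z$, and $\|u\|_z^*\le2n$ on $U(z)$. The eigenvalues of $E_z$ are $\gtrsim\varepsilon$ and at most $2n\delta$.

**Lemma 4.** *There are constants $0<c_2\le c_1/4$ and skew-symmetric matrices $J_i=J_i(z)$, $z\in K_\varepsilon$, with the following properties. Write $J_\theta=\sum\theta_iJ_i$ and $\widehat V_\theta(x)=V_\theta(z)+J_\theta(x-z)$.*

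*(i) If $\|x-z\|_z\le c_1$, then $x\in K$ and $\|V_i(x)-V_i(z)-J_i(x-z)\|_z^*\lesssim1$.*

*(ii) If $\|x-z\|_z\le c_1/2$ and $\langle V_\theta(y)-p,x-y\rangle\lesssim\varepsilon$ on $K\cap B(x,\delta)$, then $\|p-\widehat V_\theta(x)\|_z^*\lesssim1$.*

*(iii) If $\|x-z\|_z\le c_2$ and $\|p-\widehat V_\theta(x)-u_z\|_z^*\le1/2$, then*
$$\langle V_\theta(y)-p,x-y\rangle\lesssim\varepsilon(1+|y-x|/\delta)\qquad\forall y\in K.\tag{4}$$

*(iv) If some $x$ satisfies $\|x-z\|_z\le c_2$ and $\|x-z'\|_{z'}\le c_2$, then $\|\cdot\|_z\lesssim\|\cdot\|_{z'}\lesssim\|\cdot\|_z$.*

*Proof.* (i) Let $S=\{h:z+h\in K,\ D(z,z+h)\le\varepsilon\}$. Monotonicity gives $D(z,z+th)\le tD(z,z+h)$ for $0\le t\le1$. Thus $S$ is star-shaped and contains $\varepsilon(y-z)/(\varepsilon+D(z,y))$ for every $y\in K$. It follows that $\varepsilon S^\circ\subset U(z)$. By the bipolar theorem, $\|h\|_z<1/(2n)$ implies $\pm h\in\operatorname{conv}S$.

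For such $h$, Carathéodory's theorem gives points $y_1,\dots,y_{2n+2}\in z+S$ with barycenter $z$ and $\sum_{j\le n+1}(y_j-z)=h$. Every convex combination $y=\sum t_jy_j$ of points of $K$ satisfies
$$2\sum_jt_jD(y,y_j)=\sum_{j,l}t_jt_lD(y_j,y_l).\tag{5}$$
Applied to $z$, this gives $D(y_j,y_l)\lesssim\varepsilon$. Applied to
$$y=z+\frac h{4n+4}=\frac34z+\frac1{4n+4}\sum_{j\le n+1}y_j,$$
it gives $D(z,y)\lesssim\varepsilon$. So, for a constant $c_0>0$, we have $z+c_0E_zB\subset K$ and $D(z,\cdot)\lesssim\varepsilon$ on this set.

The map $W(\xi)=E_z(V_i(z+c_0E_z\xi)-V_i(z))/\varepsilon$ is monotone on $B$, and $0\le\langle W(\xi),\xi\rangle\lesssim1$. Let $e_1,\dots,e_n$ be the standard basis. For $j\ne l$, monotonicity bounds from above the four numbers
$$s'W_l(se_j)+sW_j(s'e_l),\qquad s,s'=\pm1.$$
Their sum is zero, so each is $O(1)$. Hence $W(\pm e_j)=\pm Je_j+O(1)$, where $J$ is the skew-symmetric part of the matrix with columns $W(e_j)$.

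Since $W-J$ is monotone, $\langle W(\xi)-J\xi,\pm e_j-\xi\rangle\lesssim1$ for all $j$. Therefore $|W(\xi)-J\xi|\lesssim1$ for $|\xi|\le1/(2\sqrt n)$. Rescaling proves (i).

(ii) Take $y=x+h$ with $\|h\|_z\le\min\{c_1/2,1/(2n)\}$. Then $|h|\le\delta$. By (i) and skew-symmetry, $\langle p-\widehat V_\theta(x),h\rangle\lesssim\varepsilon$, which gives the assertion.

(iii) Now put $W=V_\theta-\widehat V_\theta$, $u=p-\widehat V_\theta(x)$, $t=c_2/c_1$, and $x'=z+(x-z)/t$. The map $W$ is monotone, $\|W(x')\|_z^*\lesssim1$, and $\langle W(y),y-z\rangle\ge D(z,y)$. The left side of (4) is
$$\begin{aligned}\langle W(y)-u,x-y\rangle&\le t\langle W(x'),x'-y\rangle-(1-t)D(z,y)-\langle u,x-y\rangle\\&=\langle u-tW(x'),y-z\rangle-(1-t)D(z,y)+O(\varepsilon).\end{aligned}$$
If $t$ is a sufficiently small constant, then $(u-tW(x'))/(1-t)$ is within $\|\cdot\|_z^*$-distance one of $u_z$, so it belongs to $U(z)$. Since $|x-z|\lesssim\delta$, we obtain (4).

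(iv) By (iii) at $z$ and (ii) at $z'$, a $\|\cdot\|_z^*$-ball of radius $1/2$ lies in a $\|\cdot\|_{z'}^*$-ball of bounded radius. The same holds with $z$ and $z'$ exchanged. □

**Lemma 5.** *There are finitely many points $z_j\in K_\varepsilon$ such that the cells $z_j+c_2E_{z_j}B$ cover $K_\varepsilon$ and*
$$\sum_jw_j\lesssim1,\qquad\text{where }\ w_j=\det E_{z_j}\cdot\max_{\theta\in\Theta}\det\big(I+\varepsilon E_{z_j}^{-2}+J_\theta(z_j)\big).\tag{6}$$

*Proof.* Choose each $z_j$ outside the previously chosen cells. The process stops, since the chosen points are $\gtrsim\varepsilon$ apart. The second determinant in (6) is a positive polynomial in $\theta$ of degree at most $n$. Its maximum is bounded by a constant times its sum over a fixed finite grid. It therefore suffices to estimate the sum for one fixed $\theta$.

Write $\|\cdot\|_j$ for $\|\cdot\|_{z_j}$, and let $c_3\le\min\{1/4,c_2/2\}$ be a small constant. For $\|x-z_j\|_j\le c_3$, put
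$$p_j(x)=V_\theta(z_j)+u_{z_j}+\big(J_\theta(z_j)+\varepsilon E_{z_j}^{-2}\big)(x-z_j).$$
By Lemma 4(i), the images of the maps $x\mapsto x+p_j(x)$ lie in a fixed ball. Their volumes are a constant multiple of the terms to be summed. We show that these images have bounded overlap.

Suppose that $x_j+p_j(x_j)$ is the same point for all $j$ in an index set $\mathcal I$. Inequality (4) holds for $(x_j,p_j(x_j))$, and for $(x_i,p_i(x_i)+v)$ whenever $\|v\|_i^*\le1/4$. Add these two inequalities at $y=(x_i+x_j)/2$ and optimize over $v$. This gives
$$|x_i-x_j|^2+\frac\varepsilon4\|x_i-x_j\|_i\lesssim\varepsilon(1+|x_i-x_j|/\delta).$$
As $\varepsilon\le\delta^2$, we get $\|x_i-x_j\|_i\lesssim1$ for all $i,j\in\mathcal I$.

If $i<j$ and $\|x_i-x_j\|_i\le c_3$, then Lemma 4(iv), applied at $x_j$, gives $\|z_j-z_i\|_i\lesssim c_3$. For small $c_3$ this contradicts the choice of $z_j$. Thus, in the norm $\max_{i\in\mathcal I}\|\cdot\|_i$, the points $x_j$ are $c_3$-separated and have bounded diameter. Comparison of volumes bounds their number. □

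The next lemma treats one skew-symmetric model. For vectors $G_0,\dots,G_d,\xi,\eta\in\mathbb R^n$, skew-symmetric matrices $J_0,\dots,J_d$, and $\theta\in\Theta$, let $\Gamma$ and $\Gamma'$ be the $d\times n$ matrices with rows $G_i+J_i\xi$ and $J_i\eta$, respectively, for $1\le i\le d$. Put
$$\alpha=\sum_{i=0}^d\theta_iG_i+J_\theta\xi,\qquad\beta=J_\theta\eta,\qquad\gamma=\Gamma\eta.$$

**Lemma 6.** *Fix the $J_i$ and the first $n-1$ coordinates of $G_1,\dots,G_d$. Let $\Sigma$ be a diagonal $d\times d$ matrix with entries in $(0,1]$, and let $N\ge\omega e_ne_n^\top$ be symmetric, with $\omega>0$. Let $\mathcal B\subset\mathbb R^{n+d}$ consist of those $(G_0,G_{1n},\dots,G_{dn})$ for which some $(\theta,\xi,\eta)$ satisfies $\eta_n=1$ and*
$$|\xi|,|\eta|,|\alpha|,|\beta|,|\gamma|,|\Sigma^2\Gamma'|\le M,\qquad\Gamma^\top\Sigma^2\Gamma+\Gamma'^\top\Sigma^2\Gamma'\le M(I+N).\tag{7}$$
*Then, with a constant depending only on $n,d,M$,*
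$$|\mathcal B|\lesssim\omega^{-1}(\det\Sigma)^{-2}\max_{\theta\in\Theta}\det(I+N+J_\theta).$$

*Proof.* Select $\zeta=(\theta_1,\dots,\theta_d,\xi,\eta)$ semialgebraically as a function of the point of $\mathcal B$ and of all the fixed data. Put $\chi=(\gamma,-\beta,\alpha)$. The map $w=(\zeta,\chi)$ on $\mathcal B$ is bounded. It is injective, because $\zeta$, $\gamma$, and $\alpha$ determine the $G_{in}$ and then $G_0$. The area formula and the uniform bound for Hausdorff measure give
$$\int_{\mathcal B}\operatorname{Jac}w\lesssim1.\tag{8}$$

We bound $\operatorname{Jac}w$ from below at points where $w$ is $C^1$. Write $J=J_\theta$. Differentiation gives
$$d\chi-\mathcal H\,d\zeta=\Big((dG_{in})_{i=1}^d,\ 0,\ dG_0+\sum_{i\ge1}\theta_i\,dG_{in}\,e_n\Big),\qquad
\mathcal H=\begin{pmatrix}0&-\Gamma'&\Gamma\\-\Gamma'^\top&0&J^\top\\\Gamma^\top&J&0\end{pmatrix}.$$
Let $\mathcal L=[-\mathcal H,I]$, and let $\mathcal L_2$ be its middle block of rows. Thus $\mathcal L_2Dw=0$, and the other rows of $\mathcal LDw$ form a matrix of determinant $\pm1$.

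Append to $Dw$ an orthonormal basis of $(\ker\mathcal L_2)^\perp$ as further columns. The product of $\mathcal L$ with this matrix has absolute determinant
$$\Xi:=\det(\mathcal L_2\mathcal L_2^\top)^{1/2}=\det(I+JJ^\top+\Gamma'^\top\Gamma')^{1/2}.$$
Write $[X]=\det(I+XX^\top)^{1/2}$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality yield
$$\Xi\le[\mathcal H]\operatorname{Jac}w.\tag{9}$$

We have $[X]=[X^\top]$ and $[SXS]\le(\det S)^2[X]$ for symmetric $S\ge I$. Also $[X+Y]\lesssim[X]$ for bounded $Y$, by comparison of singular values. Put
$$R'=I+\Gamma'^\top\Sigma^2\Gamma',\qquad R=R'+\Gamma^\top\Sigma^2\Gamma,\qquad S=\operatorname{diag}(\Sigma^{-1},R'^{1/2},R^{1/2}).$$
All blocks of $S^{-1}\mathcal HS^{-1}$ have norm at most one, except $R^{-1/2}JR'^{-1/2}$ and its transpose. Hence, by (3),
$$\begin{aligned}{}[\mathcal H]&\lesssim(\det\Sigma)^{-2}\det R'\,\det(R+JR'^{-1}J^\top)\\&\le(\det\Sigma)^{-2}\det(R'+J)\det(R+J).\end{aligned}\tag{10}$$
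The matrix $R'+J$ is the product of the block row $(I,J,\Gamma'^\top)$ and the bounded block column $(I;I;\Sigma^2\Gamma')$. Consequently,
$$\det(R'+J)\lesssim\Xi.\tag{11}$$

Finally, $\Gamma'\eta=0$ and $\Gamma\eta=\gamma$, so $\eta^\top R\eta\lesssim1$. For $v=(R+J)^{-1}e_n$ we obtain
$$1=\eta^\top Rv-\beta^\top v\lesssim(v^\top Rv)^{1/2}=(e_n^\top v)^{1/2}.$$
The formula for a rank-one change of a determinant, Lemma 3, and (7) now give
$$\omega\det(R+J)\lesssim\det(R+\omega e_ne_n^\top+J)\lesssim\det(I+N+J).\tag{12}$$
Combining (8)–(12) proves the lemma. □

*Definition 7.* Fix $M$. We call $a\in\mathcal A$ *$(\delta,\varepsilon)$-critical* if there are $\lambda\in[\varepsilon,1]^{d+1}$ with $\max\lambda_i=1$, a point $z\in K_\varepsilon$, and a vector $\nu$ with $\delta/2\le|\nu|\le\delta$ and $z\pm\nu\in K$, such that
$$\langle P_\lambda(y),z\pm\nu-y\rangle\le M\varepsilon\qquad\forall y\in K\cap B(z,2\delta),\tag{13}$$
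$$|\lambda_i\langle P_i(z),\nu\rangle|\le M\varepsilon\qquad(0\le i\le d).\tag{14}$$
Thus a whole segment nearly solves one weighted problem, and each weighted criterion is nearly indifferent along it.

**Proposition 8.** *The set of $(\delta,\varepsilon)$-critical points has outer measure*
$$\lesssim\varepsilon\delta^{-d-2}\big(1+\delta\log(1/\varepsilon)\big)^d.$$

*Proof.* At the cost of a factor $d+1$, assume $\lambda_0=1$. Write $\lambda_i=\theta_i\varphi_i$, where $\theta\in\Theta$, $\varphi_0=1$, and each $\varphi_i\in[\varepsilon/2,1]$ is a power of two. Fix the $\varphi_i$ and use the corresponding cells.

Taking $y=z\pm\nu/2$ in (13) and using (14), we find $D(z,z\pm\nu/2)\lesssim\varepsilon$. Thus $|\langle u,\nu\rangle|\lesssim\varepsilon$ on $U(z)$, and so $\|\nu\|_z\lesssim1$. Suppose that $z$ lies in the cell of $z_j$, and write $E=E_{z_j}$. By Lemma 4(iv), $|E^{-1}\nu|\lesssim1$.

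Use orthonormal coordinates in which $E$ is diagonal. At the cost of a factor $n$, assume $|\nu_n|\ge\delta/(2\sqrt n)$. Then $E_{nn}$ is comparable to $\delta$. Put
$$G_i=\frac{\varphi_iEP_i(z_j)}\varepsilon,\qquad\widetilde J_i=\frac{EJ_i(z_j)E}\varepsilon,\qquad\xi=E^{-1}(z-z_j),\qquad\eta=\frac{E_{nn}}{\nu_n}E^{-1}\nu.$$

We check (7), with a larger constant, for the matrices $\widetilde J_i$. The vectors $\xi$ and $\eta$ are bounded. Apply Lemma 4(ii) with $p=-\sum\lambda_ia_i$ at the two points $z$ and $z+c\nu$, where $c$ is a small constant. This bounds $\alpha$ and $\beta$. Lemma 4(i) and (14) bound $\gamma$.

Lemma 4(i), at the same two points, also shows that the $i$th rows of $\Gamma$ and $\Gamma'$ have the form $(\varphi_i/\varepsilon)Ev+O(1)$ with $|v|\lesssim1$. The remaining conditions in (7) therefore hold for
$$\kappa_i=\max\{\varphi_i,\delta,\varepsilon/\varphi_i\},\qquad\Sigma_{ii}^2=\frac\varepsilon{\varphi_i\kappa_i},\qquad N=\frac{E^2}\varepsilon,\qquad\omega=\frac{E_{nn}^2}\varepsilon.$$

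Apply Lemma 6, change variables back to $a$, and integrate over the coordinates that were fixed. The contribution of this cell is at most a constant times
$$\frac{\varepsilon^n}{\det E}\cdot\prod_{i=1}^d\frac\varepsilon{\varphi_i\delta}\cdot\frac\varepsilon{\delta^2}\cdot\prod_{i=1}^d\frac{\varphi_i\kappa_i}\varepsilon\cdot\max_\theta\det(I+N+\widetilde J_\theta)=\varepsilon\delta^{-d-2}\,w_j\prod_{i=1}^d\kappa_i.$$
Sum over $j$ by Lemma 5. Then sum over the $\varphi_i$, using $\sum_{\varphi_i}\kappa_i\lesssim1+\delta\log(1/\varepsilon)$. □

## 3. Hölder $B$-Well-Posed and $M$-Well-Posed

Let $\Delta$ be the unit simplex of $\mathbb R^{d+1}$. Define
$$S(a)=\{x\in K:\text{for some }\lambda\in\Delta,\ \langle P_\lambda(y),x-y\rangle\le0\ \ \forall y\in K\}.$$
For an integer $k\ge1$ and a number $b>1$, put
$$\psi(\delta)=\delta^{k+1}(\log(1/\delta))^{-b},\qquad\delta_j=2^{-j},\qquad\varepsilon_j=\delta_j^{k+1}j^{-b},\qquad q=2^{k+1+b}.$$

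**Lemma 9.** *Let $d+1\le k$. For almost every $a$, the following holds for all sufficiently large $j$. If $x_*\in K$ and $\lambda_*\in\Delta$ satisfy*
$$\langle P_{\lambda_*}(y),x_*-y\rangle\le\varepsilon_j\qquad\forall y\in Y:=K\cap B(x_*,(8q+8)\delta_j),$$
*then $\operatorname{dist}(x_*,S(a))\le8q\delta_j$.*

*Proof.* It suffices to consider $a\in\mathcal A$. By Proposition 8 and the Borel–Cantelli lemma, we may assume that, for each integer $M$, the point $a$ is $(\delta_l,\varepsilon_l)$-critical for only finitely many $l$.

Let $\mathcal G$ be the closure of $\{(y,P_0(y),\dots,P_d(y)):y\in Y\}$. The function
$$H(x,\lambda)=\max_{(y,p)\in\mathcal G}\sum_i\lambda_i\langle p_i,x-y\rangle$$
is continuous and nonnegative on $Y\times\Delta$. Starting with $x_j=x_*$, we construct points $x_l$, $l\ge j$, with
$$\min_\lambda H(x_l,\lambda)\le\varepsilon_l,\qquad|x_{l+1}-x_l|\le4q\delta_l.$$
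Their limit is within $8q\delta_j$ of $x_*$ and satisfies the inequality defining $S(a)$ on $Y$. Monotonicity along segments extends that inequality to $K$, which will prove the lemma.

Given $x_l$, write $\delta=\delta_l$, $\varepsilon=\varepsilon_l$, and $r=\varepsilon_{l+1}/(4\delta)$. Let $(x,\lambda)$ minimize $H(x,\lambda)+r|x-x_l|$ on $Y\times\Delta$, and put $H_0=H(x,\lambda)$. Then $H_0\le\varepsilon$ and $|x-x_l|\le4q\delta$. In particular, $K\cap B(x,8\delta)\subset Y$.

*Case 1.* If $H_0\le\varepsilon_{l+1}$, put $x_{l+1}=x$.

*Case 2.* Suppose $H_0>\varepsilon_{l+1}$. We show that $a$ is $(\delta,\varepsilon)$-critical with $M$ independent of $l$, which is impossible for large $j$.

The directional derivative of $H$ is the maximum of the directional derivatives over the maximizing elements of $\mathcal G$. By minimality and the minimax theorem, there is a probability measure $\pi$ on these elements such that the affine functions $\ell_i(z)=\int\langle p_i,z-y\rangle\,d\pi$ satisfy
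$$\lambda\cdot(\ell(z)-\ell(x))+(\mu-\lambda)\cdot\ell(x)+r|z-x|\ge0\qquad\forall(z,\mu)\in Y\times\Delta.$$
Here $\lambda\cdot\ell(x)=H_0$. With $\bar y=\int y\,d\pi$, we obtain, for $z\in Y$,
$$\ell_i(x)\ge H_0,\qquad\lambda\cdot\ell(z)\ge H_0-r|z-x|,\qquad\ell_i(z)\le\langle P_i(z),z-\bar y\rangle.\tag{15}$$
The last inequality comes from monotonicity. It gives $\ell_i(\bar y)\le0$, and hence $|\bar y-x|\ge H_0/r>4\delta$.

Put $t=\delta/|\bar y-x|$, $\nu_0=t(\bar y-x)$, $z=(1-\varepsilon)(x+\nu_0)$, and $\nu=(1-\varepsilon)\nu_0$. Then $z\in K_\varepsilon$ and $z\pm\nu\in K$. For large $j$ we also have $|z-x|\le2\delta$. For $y\in K\cap B(z,2\delta)$,
$$\langle P_\lambda(y),x-y\rangle\le\varepsilon,\qquad\langle P_\lambda(y),\bar y-y\rangle\le r|y-x|\le\varepsilon.$$
Since $z\pm\nu$ are within $O(\varepsilon)$ of the segment $[x,\bar y]$, condition (13) follows.

Next, (15) gives
$$(1-t)\langle P_i(z),\nu_0\rangle\le-t\ell_i(x+\nu_0)+O(\varepsilon)\le-t^2\ell_i(\bar y)+O(\varepsilon),$$
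while $-\lambda_i\ell_i(\bar y)\le-\lambda\cdot\ell(\bar y)\le r\delta/t$. So each number $\lambda_i\langle P_i(z),\nu\rangle$ is at most $O(\varepsilon)$. Their sum is at least $-O(\varepsilon)$, by (13) with $y=z$. This proves (14).

Finally, divide $\lambda$ by its largest coordinate and raise every coordinate below $\varepsilon$ to $\varepsilon$. This changes only the constant in (13) and (14). □

**Proposition 10.** *Let $k\ge\min\{d+1,n\}$. The set $S(a)$ is nonempty for every $a$. For almost every $a$, there are $c,\delta_*>0$ with the following property. If $0<\delta<\delta_*$, $x\in K$, $\lambda\in\Delta$, and*
$$\langle P_\lambda(y),x-y\rangle\le c\psi(\delta)(1+|y-x|/\delta)\qquad\forall y\in K,\tag{16}$$
*then $\operatorname{dist}(x,S(a))\le\delta$.*

*Proof.* Let $\overline P_i$ be obtained by closing the graph of $P_i$ and taking convex hulls of the values. It is monotone and upper semicontinuous, with nonempty compact convex values. By Kakutani's theorem, the variational inequality for $\sum\lambda_i\overline P_i$ on $K$ has a solution. By monotonicity this solution belongs to $S(a)$.

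Suppose that Lemma 9 holds at $a$ for every subfamily of at most $k$ maps. This excludes only a null set. Given $\delta$, take the least $j$ with $(8q+2)\delta_j\le\delta$, and put $\varepsilon=c\psi(\delta)$. We use the proximal argument for enlargements from [15]. Kakutani's theorem gives $x'\in K$ and $p_i\in\overline P_i(x')$ such that $v=\sum\lambda_ip_i$ satisfies
$$\langle v+\varepsilon\delta_j^{-2}(x'-x),y-x'\rangle\ge0\qquad\forall y\in K.$$
Take $y=x$, and use monotonicity and (16) at the midpoint of $x$ and $x'$. Then
$$\varepsilon\delta_j^{-2}|x-x'|^2\le\langle v,x-x'\rangle\le2\varepsilon+\varepsilon|x-x'|/\delta_j.$$
Hence $|x-x'|\le2\delta_j$, and $\langle v,x'-y\rangle\le(2\varepsilon/\delta_j)|y-x'|$ on $K$.

Let $t\in[0,1]$ be least with $tv\in\operatorname{conv}\{p_i\}$. If $t=0$, then $x'\in S(a)$. Otherwise $tv$ is not an interior point of this polytope in $\mathbb R^n$. So $tv=\sum\mu_ip_i$ for some $\mu\in\Delta$ with at most $\min\{d+1,n\}$ nonzero coordinates. Monotonicity gives
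$$\langle P_\mu(y),x'-y\rangle\le(2\varepsilon/\delta_j)|y-x'|\qquad\forall y\in K.$$
For small $c$ we have $(16q+16)\varepsilon\le\varepsilon_j$. Lemma 9, applied to the support of $\mu$, gives $\operatorname{dist}(x',S(a))\le8q\delta_j$. □

We can now prove the main result.

**Theorem 11.** *Let $K,C,T,f$ be as in Section 1, and assume (A1)–(A3). Let $k=\min\{m,n\}$ and $b>1$. Then $\Omega_A\neq\emptyset$ for every $A$. For Lebesgue almost every $A$, there are $c,\delta_*>0$ such that, for all $x\in K$, $A'\in\mathbb R^{m\times n}$, and $0<\delta<\delta_*$,*
$$g_{A'}(x)+\delta|A'-A|\le\frac{c\,\delta^{k+1}}{(\log(1/\delta))^{b}}\quad\Longrightarrow\quad\operatorname{dist}(x,\Omega_A)\le\delta.\tag{17}$$
*In particular, for such $A$ and all positive $\alpha_1<1/(k+1)$ and $\alpha_2<1/k$, inequality (2) holds with some $M$.*

*Proof.* Let $v_i$ be the vertices of $\Lambda$, and fix a selection $s(x)\in T(x)$. By (A1) and separation, there are vectors $Q_i(x)$ with $|Q_i(x)|\le L|v_i|$ and
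$$\langle Q_i(x),y-x\rangle\le h_{v_i}(s(x),x,y)\qquad\forall y\in K.$$
For a convex combination $\lambda=\sum t_iv_i$, put $Q_t=\sum t_iQ_i$. Since $h_\lambda\ge\sum t_ih_{v_i}$, we have
$$\langle Q_t(x),y-x\rangle\le h_\lambda(s(x),x,y).\tag{18}$$
Together with (A3), this gives
$$h_\lambda(s,x,x+\tau(y-x))\le\tau\langle Q_t(y),y-x\rangle\qquad\forall s\in T(x).\tag{19}$$
Inequalities (18) and (19) show that each $Q_i$ is monotone.

Put $a_i=A^\top v_i$. We claim that $S(a)\subset\Omega_A$. Let $x\in S(a)$ with weights $t$, let $y\in K$, and put $y_r=x+r(y-x)$ for $0<r<1$. By (18),
$$h_\lambda(s(y_r),y_r,y)+\langle A^\top\lambda,y-y_r\rangle\ge\langle Q_t(y_r)+A^\top\lambda,y-y_r\rangle\ge0.$$
As $r\to0$, a subnet of $s(y_r)$ converges to some $s\in T(x)$. By (A2),
$$h_\lambda(s,x,y)+\langle A^\top\lambda,y-x\rangle\ge0.$$
The left side is concave and upper semicontinuous in $s$. By (A1), it is convex and lower semicontinuous in $y$. The minimax theorem gives one $s\in T(x)$ that works for all $y$. This implies (1) and proves the claim. In particular, $\Omega_A\ne\emptyset$.

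For each linearly independent set of vertices $\{v_i:i\in\mathcal I\}$, the linear map $A\mapsto(a_i)_{i\in\mathcal I}$ is onto. So, for almost every $A$, Proposition 10 holds for all these subfamilies at once.

Fix such an $A$, and suppose that $g_{A'}(x)<\varepsilon$. For some $s\in T(x)$, the convex set $f_{A'}(s,x,K)+C$ misses $-\varepsilon e-\operatorname{int}C$. Separation gives $\lambda\in\Lambda$ with
$$h_\lambda(s,x,y)+\langle A'^\top\lambda,y-x\rangle\ge-\varepsilon\qquad\forall y\in K.$$
By Carathéodory's theorem, $\lambda=\sum t_iv_i$ with linearly independent vertices. By (19),
$$\langle Q_t(y)+A^\top\lambda,x-y\rangle\le\varepsilon/\tau+|\lambda|\,|A'-A|\,|y-x|.$$
Proposition 10 now gives (17), after decreasing $c$.

To obtain (2), take $\delta=g_{A'}(x)^{\alpha_1}+|A'-A|^{\alpha_2}$. If $\delta$ is small and positive, the hypothesis of (17) holds. If $\delta=0$, apply (17) at arbitrarily small scales. The remaining values of $\delta$ are covered by the boundedness of $K$. □

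**Corollary 12.** *Under the assumptions of Theorem 11, for almost every $A$ and every positive $\alpha_1<1/(k+1)$, there is $M$ such that*
$$\Omega_A(\epsilon)\subset\Omega_A+M|\epsilon|^{\alpha_1}B\qquad\forall\epsilon\in C,$$
$$\operatorname{dist}(x,\Omega_A)\le M\operatorname{dist}(0,\Phi_A(s,x))^{\alpha_1}\qquad\forall x\in K,\ s\in T(x).$$

*Proof.* Combine (2), for $A'=A$, with Lemma 2. □

*Remark 13.* Suppose that $K$ is closed, convex, and unbounded, and that the assumptions hold on its intersections with large balls. Then (17) remains true for $x$ in each bounded set, with constants depending on that set. Indeed, apply Theorem 11 on $K\cap jB$ for large integers $j$. By convexity, a solution of this truncated problem in the interior of $jB$ solves the original problem.

## 4. Optimality of the Exponents

Let $k\ge2$, $\mathbb I=[0,1]^k$, and $\mathbb L=S^{k-1}\times[-2,2]$, with its product measure. Let $F$ be a convex $1$-Lipschitz function on $\mathbb I$, and let $0<\kappa<1$. Define $\mathcal S_\kappa(F)$ as the set of $(u,c)\in\mathbb L$ for which there are a ball $B(x,\varrho)\subset\operatorname{int}\mathbb I$ with $0<\varrho<\kappa$ and a vector $v$ with $|v|<2$ and $\langle u,v\rangle=c$, such that
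$$\langle u,p\rangle<c\qquad\forall p\in\partial F(B(x,\varrho)),\tag{20}$$
$$F(x)-\langle v,x\rangle<\min_{\mathbb I}(F-\langle v,\cdot\rangle)+\kappa\varrho^{k+1}.\tag{21}$$
This set is open and increases with $\kappa$. If $F_j\to F$ uniformly, each of its points belongs to $\mathcal S_\kappa(F_j)$ for large $j$, because limits of subgradients are subgradients.

The next proof combines the energy method for projections [16] with the continuity-point form of the Baire method used in convex integration [17].

**Lemma 14.** *There is a convex $1$-Lipschitz function $F$ on $\mathbb I$ for which $\bigcap_\kappa\mathcal S_\kappa(F)$ has positive measure.*

*Proof.* Let $\mathcal X_0$ be the set of strongly convex functions on $\mathbb I$ with Lipschitz constant less than one. For $F\in\mathcal X_0$, the image of Lebesgue measure under $\nabla F$ has bounded density. Let $\rho_F(u,\cdot)$ be the density of its projection in the direction $u$. Plancherel's theorem gives the identity (see [16])
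$$\|\rho_F\|_{L^2(\mathbb L)}^2=c_k\iint\frac{dx\,dy}{|\nabla F(x)-\nabla F(y)|}.\tag{22}$$

Suppose that $F_j,F\in\mathcal X_0$, that $F_j\to F$ uniformly, and that the integrands in (22) are uniformly integrable. The gradients converge almost everywhere. Thus $\rho_{F_j}\to\rho_F$ weakly and the norms converge, so $\rho_{F_j}\to\rho_F$ in $L^2$.

Let $\mathcal X$ be the closure of $\{(F,\rho_F):F\in\mathcal X_0\}$ in $C(\mathbb I)\times L^2(\mathbb L)$. Call $F\in\mathcal X_0$ *simple* if $F=F_0+t|x|^2/2$, where $t>0$ and $F_0$ is a maximum of finitely many affine functions. Simple functions are dense in $\mathcal X$. To see this, fix a small $t$ and approximate $F-t|x|^2/2$ by maxima of tangent planes. The integrands in (22) are then dominated by $1/(t|x-y|)$.

*Step 1: a modification of simple functions.* Fix a simple $F$. Divide $\mathbb I$ into cubes of side $\delta$. On the cube with center $z$, put
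$$\Psi(x)=\langle z,x\rangle-|z|^2/2+(\delta/4)|x-z|.$$
This function is continuous and is convex on each cube. Its normal derivative jumps upward by at least $\delta/2$ across each face. Hence it is convex. For small $\delta$,
$$F_\delta=F_0+t\Psi+\delta^{k+1}|x|^2/2$$
belongs to $\mathcal X_0$, and $\nabla F_\delta=\nabla F+O(\delta)$ almost everywhere.

We claim that $F_\delta\to F$ in $\mathcal X$. To check uniform integrability, consider three kinds of pairs $x,y$. The constants here may depend on $F$.

- If $x,y$ lie in different affine pieces of $F_0$, then $|\nabla F_\delta(x)-\nabla F_\delta(y)|\gtrsim1$. Indeed, strong monotonicity shows that the images of these pieces under $\nabla F$ have disjoint closures.
- If they lie in one piece and in cubes with centers $z\ne z'$, this distance is at least $t|z-z'|/3\gtrsim|x-y|$.
- Within one piece and one cube, the gradient is a constant plus $(t\delta/4+\delta^{k+1}|x-z|)(x-z)/|x-z|$. In polar coordinates, such pairs contribute $O(\delta^{2k-1}\log(1/\delta))$ per cube. Their total contribution tends to zero, since $k\ge2$.

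This proves the claim.

*Step 2: the gain in measure.* We show that, for every measurable $\mathcal E\subset\mathbb L$,
$$\liminf_{\delta\to0}|\mathcal E\cap\mathcal S_\kappa(F_\delta)|\ge c(\kappa,k)\frac{(\int_{\mathcal E}\rho_F)^2}{1+\|\rho_F\|_2^2},\qquad c(\kappa,k)>0.\tag{23}$$
Let $r=\kappa'\delta^k$, where $\kappa'>0$ will depend only on $\kappa$ and $k$. For the center $z$ of a cube contained in one piece of $F_0$, put $p_z=\nabla F(z)$. Let $N_\delta(u,c)$ count those centers for which
$$\sigma:=c-\langle u,p_z\rangle-t\delta/4\in(r,2r).$$
For such a center, take $x=z$, $\varrho=\delta/4$, and $v=p_z+(t\delta/4+\sigma)u$. For small $\delta$, condition (20) holds for $F_\delta$, and
$$F_\delta(y)-F_\delta(z)-\langle v,y-z\rangle\ge t\Big(\Psi(y)-\Psi(z)-\langle z,y-z\rangle-\frac\delta4|y-z|\Big)-3r|y-z|.$$
The expression in parentheses is nonnegative by convexity. Since $\Psi(y)\ge|y|^2/2-k\delta^2/8$, it is at least $|y-z|^2/4$ when $|y-z|\ge2k\delta$. As $r=o(\delta)$, the right side is everywhere at least $-6kr\delta$ for small $\delta$. Thus (21) holds if $\kappa'$ is small enough, and $\{N_\delta>0\}\subset\mathcal S_\kappa(F_\delta)$.

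The directions $u$ with $|\langle u,p_z-p_{z'}\rangle|<r$ have measure $O(r/|p_z-p_{z'}|)$. Hence, with a constant depending only on $k$,
$$\limsup_{\delta\to0}\int N_\delta^2\lesssim\kappa'+\limsup_{\delta\to0}\,r^2\sum_{z\ne z'}|p_z-p_{z'}|^{-1}\lesssim\kappa'+\kappa'^2\|\rho_F\|_2^2.$$
The last step uses (22) and dominated convergence, since $|p_z-p_{z'}|\ge t|z-z'|$.

Testing against continuous functions and using this bound, we see that $N_\delta\to\kappa'\rho_F$ weakly in $L^2$. The Cauchy–Schwarz inequality on $\mathcal E\cap\{N_\delta>0\}$ proves (23).

*Step 3: the choice of $F$.* Each function $(F,\rho)\mapsto|\mathcal S_{1/j}(F)|$, $j\ge2$, is bounded and lower semicontinuous on the complete space $\mathcal X$. By Baire's theorem, these functions have a common point of continuity $(F,\rho)$.

Fix $\kappa=1/j$ and put $\mathcal E=\mathbb L\setminus\mathcal S_\kappa(F)$. Approximate $(F,\rho)$ by simple functions and apply Steps 1 and 2 to each. We obtain a sequence $F_l$ converging to $(F,\rho)$ in $\mathcal X$ with
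$$\liminf_l|\mathcal S_\kappa(F_l)|\ge|\mathcal S_\kappa(F)|+c(\kappa,k)\frac{(\int_{\mathcal E}\rho)^2}{1+\|\rho\|_2^2}.$$
Continuity forces $\int_{\mathcal E}\rho=0$. So almost every point of $\{\rho>0\}$ belongs to every $\mathcal S_\kappa(F)$. The set $\{\rho>0\}$ has positive measure, because $\int\rho=|S^{k-1}|$. □

**Theorem 15.** *Let $k=\min\{m,n\}\ge2$, $K=[0,1]^n$, $C=\mathbb R^m_+$, and $e=(1,\dots,1)$. There are a convex vector optimization problem with Lipschitz criteria and a set of matrices $A$ of positive measure such that, for each of these $A$, neither*
$$\operatorname{dist}(x,\Omega_A)\le Mg_A(x)^{1/(k+1)}\quad\forall x\in K\tag{24}$$
*nor*
$$\Omega_{A'}\subset\Omega_A+M|A'-A|^{1/k}B\quad\forall A'\tag{25}$$
*holds for any $M$. If $m\le n$, both estimates of Corollary 12 also fail at these $A$ for $\alpha_1=1/(k+1)$.*

*Proof.* Take $F$ from Lemma 14. Let each of the $m$ criteria be $F$ applied to the first $k$ coordinates. Let $-v_i\in\mathbb R^k$ consist of the first $k$ entries of the $i$th row of $A$.

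Consider the matrices for which $v_1,\dots,v_k$ affinely span a hyperplane $\{\langle u,\cdot\rangle=c\}$, the relative interior of their convex hull contains the intersection of this hyperplane with $2B$, and $\langle u,v_i\rangle>c$ for $i>k$. These matrices form an open set. Every $(u,c)$ arises in this way, and locally $A\mapsto(u,c)$ is a smooth submersion. Thus the matrices with $(u,c)\in\bigcap_\kappa\mathcal S_\kappa(F)$ have positive measure. Fix one of them.

For each $\kappa$, take $x,\varrho,v$ as in (20) and (21). Every solution minimizes a weighted sum of the perturbed criteria. If its first $k$ coordinates lay in $B(x,\varrho)$, a convex combination of the $v_i$ would be a subgradient of $F$ there. This contradicts (20).

Write $v=\sum\lambda_iv_i$ as a convex combination. Extend $x$ to $\hat x\in K$ by choosing the remaining coordinates, if any, to minimize the corresponding part of $\langle A^\top\lambda,\cdot\rangle$. By (21),
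$$\operatorname{dist}(\hat x,\Omega_A)\ge\varrho,\qquad g_A(\hat x)\le\kappa\varrho^{k+1}.$$
Letting $\kappa\to0$ disproves (24).

The Brøndsted–Rockafellar theorem [18], applied to (21), gives a vector $v'$ with $|v'-v|\le2\kappa\varrho^k$ such that $F-\langle v',\cdot\rangle$ has a minimizer in $B(x,\varrho/2)$. Adding $v'-v$ to all the $v_i$ produces a matrix $A'$ with $|A'-A|\lesssim\kappa\varrho^k$. The set $\Omega_{A'}$ contains a point at distance at least $\varrho/2$ from $\Omega_A$. This disproves (25).

Finally, let $m=k$ and put $\gamma=g_A(\hat x)$. Take a saddle point $(y,\mu)$ of $\langle\mu,f_A(\hat x,y)\rangle$ on $K\times\Lambda$. Its value is $-\gamma$. Testing on $B(x,\varrho)$ gives $|\sum\mu_iv_i|\le1+\gamma/\varrho<2$, so all the $\mu_i$ are positive. Hence $f_A(\hat x,y)=-\gamma e$, and this point is weakly minimal. Thus $-\gamma e\in\Phi_A(s,\hat x)$ and $\hat x\in\Omega_A(\gamma e)$, which proves the last assertion. □

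*Remark 16.* For $k\ge2$, Theorem 15 shows that the logarithm in (17) cannot be deleted. We have not determined its best power, and our proof does not cover nonpolyhedral cones.
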